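# A STRONGLY POLYNOMIAL REDUCTION THEOREM FOR A CLASS OF CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P\subseteq\mathbb R^n$ be a nonempty polyhedron whose inequalities have integer coefficients of magnitude at most $M$. The number of inequalities and their right-hand sides are arbitrary. It is shown that a separable, differentiable, strictly convex function on $\mathbb R^n$ with bounded level sets can be minimized exactly over $P$ in a number of steps polynomial in $n$ and $\log 2M$. A step is an arithmetic operation, an evaluation of the function or its gradient, a linear program over $P$, or an exact minimization over an affine subspace. The theorem also covers a class of nonseparable functions. For separable convex quadratics it gives strongly polynomial algorithms over submodular flow polyhedra, over intersections of polymatroids, and over every family of 0/1 polytopes admitting polynomial-time linear optimization.

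## TABLE OF CONTENTS

1. Introduction
2. Notation
3. Convex Functions of Bounded Order
4. Rational Search and Linear Programming
5. A Class of Convex Programs and Its Subproblems
6. A Reduction Theorem for Convex Programs
7. Remarks
8. Example

Bibliography

## 1. Introduction.

Dorn [1] derived duality for linearly constrained convex programs from two ingredients: linear programming, and the solvability of a gradient equation. His linear program has the gradient at the optimum as its cost vector, so it can be written down only after the problem is solved. The question treated here is whether linear programs and gradient equations can also *find* the optimum exactly, in a number of steps that involves no accuracy parameter.

The answer is affirmative when the constraint coefficients are bounded integers, the gradient equation can be solved on affine subspaces, and the objective has *bounded order* (Section 3). Every separable differentiable convex function has order 1. A general objective is assumed strictly convex with bounded level sets; for quadratics these two assumptions are removed. The bound depends neither on the right-hand sides nor on the number of constraints, which may be exponential.

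For linear objectives, bounds independent of the costs were obtained by Tardos [2] for explicit integer matrices and by Frank and Tardos [3] for implicitly given polyhedra. The closest nonlinear results are the following.

- Fujishige [4] and Groenevelt [5] solve separable convex programs over one polymatroid by decomposition.
- Végh [6] solves separable convex network flow problems in strongly polynomial time, given an oracle for equality-constrained problems and a second oracle that measures the error of a trial solution. He implements both for quadratic costs and for certain markets.
- Granot and Skorin-Kapov [7] treat quadratic programs with a bound depending on the constraint matrix and the quadratic coefficients. For separable objectives, Cui, Li and Miao [8] recently removed the second dependence. In both works the matrix is listed explicitly.
- Hochbaum and Shanthikumar [9] treat general separable objectives with explicit matrices, to a prescribed accuracy.

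Strongly polynomial algorithms for general explicit linear programs have recently been announced (see [10]). Their bounds grow with the number of rows, and they are not used here.

The proof searches the space of linear objectives for the constraints that are tight at the unknown optimum. The dimension reduction in this search is that of Grötschel, Lovász and Schrijver [11]; see also Jiang [12]. The idea of solving a trial equality problem and then measuring its error is Végh's. Here the error is measured by line minimizations, so no second oracle is required.

## 2. Notation.

Vectors are columns and a prime marks the transpose. The maximum, sum and Euclidean norms are $\|x\|$, $\|x\|_1$ and $|x|$. The set of integer $n$-vectors with $\|a\|\le N$ is $Z(N)$. Put

$$\Delta(N)=(nN)^n,\qquad \kappa(N)=2n\Delta(N),\qquad \theta(N)=4n^2N(3N)^n .$$

Every subdeterminant of a matrix with rows in $Z(N)$ has magnitude at most $\Delta(N)$.

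An affine subspace is called a *flat*. A flat $L$ of dimension $k$ will be parametrized by $k$ of the original coordinates:

$$x=x^L+B\xi,\qquad \xi=x_J. \tag{2.1}$$

The *width* of a compact set $D$ along $a$ is $\max_D a'x-\min_D a'x$.

An integer $M\ge1$ is given throughout. Unless other parameters are named, *polynomial* means bounded by a polynomial in $n$ and $\log 2M$. A rational object is *short* if its binary length is polynomial. Comparisons count as arithmetic operations.

## 3. Convex Functions of Bounded Order.

Call two vectors $g,z$ *conformal* if $(a'g)(a'z)\ge0$ for every $a\in Z(M)$. A differentiable convex function $\phi:\mathbb R^n\to\mathbb R$ has *order $M$* if

$$g'[\nabla\phi(x+z)-\nabla\phi(x)]\ge0\quad\text{for all }x\text{ and all conformal }g,z. \tag{3.1}$$

The property persists when $M$ is increased. It is preserved by sums, translations and uniform changes of scale. The following functions have it.

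(a) Any sum $\sum_j f_j(a_j'x)$ with $a_j\in Z(M)$ and $f_j$ convex and differentiable. Indeed, the derivative of each $f_j$ is nondecreasing. In particular, separable functions have order 1.

(b) Any $C^2$ function whose Hessian at each point is a nonnegative combination of matrices $aa'$ with $a\in Z(M)$. This follows by integrating along $z$. A diagonally dominant Hessian qualifies with $M=1$, through the vectors $e_i$ and $e_i\pm e_j$.

(c) Any $C^2$ function whose Hessian $H$ is everywhere positive definite with condition number at most $K$, provided $M\ge5n^2K$. To see this, scale the eigenvalues of $H$ into $[1,K]$ and write $H-\frac12I=\sum_{j=1}^n b_jb_j'$. Let $\sigma=4n^2\sqrt K$ and round $\sigma b_j$ to a nearest integer vector $a_j\in Z(M)$. Every entry of $\sum_j(b_jb_j'-a_ja_j'/\sigma^2)$ has magnitude at most $1/(2n)$. Thus $H-\sum_j a_ja_j'/\sigma^2$ is diagonally dominant, and (b) applies.

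Integrating (3.1) along $g$ gives

$$\phi(x+g)+\phi(x+z-g)\le\phi(x)+\phi(x+z)\quad\text{if $g$ and $z-g$ are conformal.} \tag{3.2}$$

Inequalities of this kind are familiar in nonlinear integer programming [13].

Through the end of Section 5, **$\phi$ has order $M$, is strictly convex, and has bounded level sets.** It therefore has exactly one minimizer on each nonempty closed convex set. The first two lemmas adapt the standard proximity argument [14], [9].

**Lemma 1.** Every $z\ne0$ is a sum of at most $n$ terms $\lambda_ig_i$, with $\lambda_i>0$ and $0\neq g_i\in Z(\Delta(N))$, such that for each $a\in Z(N)$ the number $a'g_i$ is zero or has the sign of $a'z$. The largest $\lambda_i$ is at least $\|z\|/(n\Delta(N))$.

*Proof.* The sign conditions define a polyhedral cone containing $z$. It is pointed because $Z(N)$ contains the unit vectors. By Cramer's rule its extreme rays have generators in $Z(\Delta(N))$. Apply Carathéodory's theorem. ∎

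**Lemma 2.** Let $G$ have rows in $Z(N)$, where $N\ge M$. If $x^i$ minimizes $\phi$ subject to $Gx\ge b^i$ for $i=1,2$, then

$$\|x^1-x^2\|\le\kappa(N)\|b^1-b^2\|.$$

*Proof.* Suppose otherwise, and decompose $z=x^2-x^1$ by Lemma 1. The largest coefficient satisfies $\lambda_1>2\|b^1-b^2\|$. Put $g=\lambda_1g_1/2$. Then $g$ and $z-g$ are conformal.

If a row $a$ has $a'g_1\ge0$, then $a'(x^1+g)\ge b^1_a$. Otherwise $a'g_1\le-1$, and

$$a'(x^1+g)=a'x^2-a'(z-g)\ge b^2_a+\lambda_1/2\ge b^1_a .$$

So $x^1+g$ is feasible for the first problem. Symmetrically, $x^2-g$ is feasible for the second. Now (3.2) gives $\phi(x^1+g)\le\phi(x^1)$, contrary to the uniqueness of $x^1$. ∎

The next lemma says that a thin level set is thin along a small integer vector. No assumption is made on the flat.

**Lemma 3.** Let $Q$ be a polyhedron with rows in $Z(N)$, where $N\ge M$, and let $L$ be a flat of positive dimension. Suppose that

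$$D=\{x\in Q\cap L:\phi(x)\le\tau\}$$

is nonempty and contains no ball $\{x\in L:\|x-c\|\le\rho\}$ with $c\in L$, where $\rho>0$. Then $D$ has width at most $\theta(N)\rho$ along some $a\in Z(N)$ for which $a'x$ is not constant on $L$.

*Proof.* Suppose that all these widths exceed $\theta(N)\rho$. Let $x^\circ$ minimize $\phi$ on $Q\cap L$, and draw $x$ uniformly from $D$ within its affine hull.

The density of $a'x$ is at most $n$ divided by the width along $a$. This is because $D$ contains the two cones over any section $a'x=\text{const}$ with apexes at points where $a'x$ is extreme. Hence $|a'(x-x^\circ)|<2nN\rho$ has probability less than $(3N)^{-n}$. Since $Z(N)$ has at most $(3N)^n$ members, there is an $x\in D$ such that $z=x-x^\circ$ satisfies $|a'z|\ge2nN\rho$ for every $a\in Z(N)$ not constant on $L$.

Let $e$ be parallel to $L$ with $\|e\|\le\rho$, and put $g=z/2+e$. For every $a\in Z(N)$, both $a'g$ and $a'(z-g)$ lie between $0$ and $a'z$. Thus $g$ and $z-g$ are conformal, and both $x^\circ+g$ and $x^\circ+z-g$ lie in $Q\cap L$. By (3.2) and the minimality of $x^\circ$, we have $\phi(x^\circ+g)\le\phi(x)\le\tau$. So $D$ contains the ball of radius $\rho$ about $x^\circ+z/2$, a contradiction. ∎

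## 4. Rational Search and Linear Programming.

Three known results will be used. An ellipsoid is written $\{e+V^{1/2}\zeta:|\zeta|\le1\}$, with $e$ and $V$ rational.

**(A) The central-cut method** [11, Theorem 3.2.1]. Given $k$, an integer $R$ and a rational $\sigma>0$, this method asks questions $(q,\delta)$ with $q\in\mathbb Q^k$ and rational $\delta>0$. An answer is a nonzero vector $c$, standing for the cut

$$c'(\xi-q)\ge-\delta\|c\|.$$

The method returns an ellipsoid of volume at most $\sigma$ containing every $\xi$ with $\|\xi\|\le R$ that satisfies all the cuts. Its running time is polynomial in $k$ and the lengths of $R$ and $\sigma$.

**(B) Rounding a convex body** [11, Theorem 4.6.1]. Let $D\subseteq\mathbb R^k$ be a convex body with a weak separation oracle, a known outer radius and a known inner radius. In time polynomial in $k$ and the lengths of these radii, one finds an ellipsoid that contains $D$ and, when shrunk about its center by the factor $2k^2$, lies in $D$.

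Real answers are permitted in (A) and (B). One divides $c$ by $\|c\|$, rounds its entries by bisection to within $\delta/(k(R+\|q\|))$, and passes the result to the rational method with tolerance $2\delta$. Consequently the lengths of the questions and ellipsoids do not depend on the real numbers in the answers.

**(C) Basis reduction** [15, (1.6) and (1.12)]. For a rational positive definite form $F$ on $\mathbb Z^d$, one finds a basis $h_1,\dots,h_d$, in time polynomial in the length of $F$, with two properties. First,

$$F(h_1)\le2^{(d-1)/2}(\det F)^{1/d}.$$

Second, if $j$ independent integer vectors satisfy $F\le\ell$, then $F(h_i)\le2^{d-1}\ell$ for $i\le j$.

Call a point *$N$-rational* if it equals $a/d$ with $a\in Z(N)$ and $d\in\{1,\dots,N\}$. The following is the dimension reduction of [11], in the form needed here.

**Lemma 4 (the search).** There is a procedure that maintains a flat $L$, initially $\mathbb R^n$, and asks questions $(L,q,\delta)$ with $q\in L$. In the coordinates (2.1), an answer is a nonzero real vector $c$ standing for the cut $c'(t_J-q_J)\ge-\delta\|c\|$. Whatever the answers:

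(a) every $N$-rational point $t$ that satisfies all cuts made so far lies in $L$;

(b) $L$ becomes a single point after a number of operations polynomial in $n$ and $\log2N$, and the lengths of all questions are likewise polynomial.

*Proof.* Let $k=\dim L\ge1$. Run (A) in the coordinates $J$ with $R=N$ and $\sigma=(2^{k+1}kN)^{-(k+1)}$. The resulting ellipsoid has $\sqrt{\det V}\le k^k\sigma$.

The form $F(h,h_0)=h'Vh+(h'e-h_0)^2$ on $\mathbb Z^{k+1}$ has determinant $\det V$. By (C) one finds $(h,h_0)\ne0$ with $\sqrt{F(h,h_0)}\le1/(2N)$. Then $|h'\xi-h_0|<1/N$ on the ellipsoid. This forces $h\ne0$. It also forces $h't_J=h_0$ for every $N$-rational $t$ satisfying the cuts. Add this equation to those of $L$ and repeat.

The length of each new equation is bounded in terms of $k$ and $N$ alone, so lengths do not compound over the $n$ stages. ∎

If $c$ is an $n$-vector and $c'x$ is not constant on $L$, *cutting with $c$* will mean answering $B'c$. Every $t\in L$ with $c't\ge c'q$ satisfies this cut.

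Now let

$$P=\{x:Ax\ge b\}\ne\emptyset,\qquad\text{the rows of $A$ lying in }Z(M), \tag{4.1}$$

where $b$ is any real vector. Neither $A$ nor $b$ need be listed. The only access to $P$ is a routine for the following problem.

**Problem LP.** Given an integer vector $q$, return a minimizer $y$ of $q'x$ over $P$. If there is none, return a vector $d$ with $Ad\ge0$ and $q'd<0$.

Rational cost vectors are scaled to integers. Put

$$s(a)=\inf_{x\in P}a'x,\qquad P_\varepsilon=P+[-\varepsilon,\varepsilon]^n,\qquad M_1=(n+1)M\Delta(M).$$

Let $\mathcal A$ be the set of nonzero $a\in Z(M_1)$ with $s(a)$ finite. Then for every $\varepsilon\ge0$,

$$P_\varepsilon=\{x:a'x\ge s(a)-\varepsilon\|a\|_1\ \text{ for all }a\in\mathcal A\}. \tag{4.2}$$

The inequalities are clearly valid, even for $a\notin\mathcal A$. Conversely, by linear programming duality, $x\in P_\varepsilon$ provided $v'Ax+\varepsilon\|A'v\|_1\ge v'b$ for all $v\ge0$. On each cone where the signs of $A'v$ are prescribed, it suffices to check the extreme rays. These have integer generators $v$ with at most $n+1$ nonzero entries, each at most $\Delta(M)$. For such $v$, the vector $a=A'v$ lies in $Z(M_1)$ and $s(a)\ge v'b$. This proves (4.2).

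**Lemma 5.** The following can be computed with polynomially many arithmetic operations and calls to Problem LP, all with short cost vectors.

(i) For any $x$: the distance $\operatorname{dist}(x,P)$ in the maximum norm, and a short $a$ with $\|a\|_1\le1$ and $s(a)-a'x=\operatorname{dist}(x,P)$.

(ii) For $x\in P_\varepsilon$ and a short nonzero integer vector $g$: the number $\bar t=\sup\{t:x+tg\in P_\varepsilon\}$ and, if it is finite, a short $a$ with

$$a'g=-1,\qquad a'x-s(a)+\varepsilon\|a\|_1=\bar t .$$

*Proof.* Consider the maximization of $\psi(a)=s(a)-\varepsilon\|a\|_1-a'x$ over a set $\Pi$. In (i) take $\varepsilon=0$ and $\Pi=\{\|a\|_1\le1\}$. In (ii) take $\Pi=\{a'g=-1\}$.

By (4.2) the maximum is $\operatorname{dist}(x,P)$ or $-\bar t$, respectively. When finite, it is attained at $0$ or at a multiple of a member of $\mathcal A$. Hence there is an $N$-rational maximizer $a^\circ$, with $N=nM_1$ in (i) and $N=nM_1\|g\|$ in (ii).

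Run the search. At each question choose a vector $c$ as follows.

- If $q\notin\Pi$, take the inward normal of a violated linear constraint of $\Pi$.
- Otherwise solve Problem LP for $q$. If it returns $d$, take $c=d$.
- If it returns $y$, take $c=y-x-\varepsilon\operatorname{sign}q$.

Stop if $c$ defines a constant function on $L$; otherwise cut with $c$. If $L$ becomes a point, examine that point in the same way and stop.

Suppose $a^\circ$ exists. In the first two cases $c'a^\circ>c'q$, and in the third $c'(a^\circ-q)\ge\psi(a^\circ)-\psi(q)\ge0$. Thus $a^\circ$ stays in $L$, the stop occurs in the third case, and $q$ is then a maximizer. If $\bar t=\infty$, the third case never occurs, so this outcome is also recognized. ∎

In particular, (i) decides whether $x\in P_\varepsilon$ and otherwise supplies a valid inequality that $x$ violates.

## 5. A Class of Convex Programs and Its Subproblems.

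Let $\phi$ be as in Section 3 and $P$ as in (4.1).

**Problem I.** Minimize $\phi(x)$ over $P$.

Its solution is denoted by $x^*$. Dorn's dual [1], for constraints in this form, is the following.

**Problem II.** Maximize $\phi(u)-u'\nabla\phi(u)+b'v$ subject to $A'v=\nabla\phi(u)$ and $v\ge0$.

It has a solution with $u=x^*$, and the two optimal values agree. It follows that

$$\nabla\phi(x^*)\text{ is a nonnegative combination of the rows tight at }x^*. \tag{5.1}$$

The second subproblem has no inequalities.

**Problem EQ.** Given a point $y$ and a linear subspace $W$ with a short integer basis, return the minimizer of $\phi$ over $y+W$.

A *step* is an arithmetic operation, an evaluation of $\phi$ or $\nabla\phi$, a call to Problem LP with a short cost vector, or a call to Problem EQ. The next two lemmas locate $x^*$ relative to any trial point, however near or far that point may be.

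**Lemma 6.** Given $u$, one can compute in polynomially many steps a number $r$ with

$$\|u-x^*\|\le r\le K_1\|u-x^*\|,$$

where $K_1$ is a short integer depending only on $n$ and $M$.

*Proof.* Compute $\varepsilon=\operatorname{dist}(u,P)$. Let $x_\varepsilon$ minimize $\phi$ over $P_\varepsilon$, and put $\rho=\|u-x_\varepsilon\|$. For a short nonzero integer vector $g$, Problem EQ gives the minimizer $t_0$ of $\phi(u+tg)$ over all real $t$. Lemma 5(ii) gives the largest step $\bar t$ that stays in $P_\varepsilon$. Put

$$\tau(g)=\max\{0,\min(t_0,\bar t)\}.$$

*No such step is too long.* We claim that

$$\tau(g)\le nM_1\rho. \tag{5.2}$$

Otherwise choose $t$ with $nM_1\rho<t<\tau(g)$. For a row $a$ of (4.2) tight at $x_\varepsilon$,

$$t\,a'g\ge a'(x_\varepsilon-u)>-t .$$

Since $a'g$ is an integer, $a'g\ge0$. So $g$ is a feasible direction at $x_\varepsilon$, and $g'\nabla\phi(x_\varepsilon)\ge0$. The vector $u+tg-x_\varepsilon$ is conformal with $g$, because $t>nM\rho$. By (3.1), $g'\nabla\phi(u+tg)\ge0$. This contradicts $t<t_0$.

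*A long direction exists.* Suppose $\rho>0$. Decompose $x_\varepsilon-u$ by Lemma 1 with $N=M_1$, and let $\lambda g^*$ be the term with the largest coefficient. Then

$$\lambda\ge\rho/(n\Delta(M_1)).$$

For every row $a$ of (4.2), the number $\lambda a'g^*$ lies between $0$ and $a'(x_\varepsilon-u)$. Hence $u+\lambda g^*$ and $x_\varepsilon-\lambda g^*$ both belong to $P_\varepsilon$. By (3.1) and the optimality of $x_\varepsilon$,

$$g^{*\prime}\nabla\phi(u+\lambda g^*)\le g^{*\prime}\nabla\phi(x_\varepsilon)\le0 .$$

Strict convexity gives $g^{*\prime}\nabla\phi(u+\lambda g^*/2)<0$. If $nM\|e\|\le\lambda/2$, then $\lambda g^*/2-e$ is conformal with $g^*$. Another use of (3.1) yields

$$g^{*\prime}\nabla\phi(u+e)<0\qquad\text{whenever }nM\|e\|\le\lambda/2. \tag{5.3}$$

*The search finds a nearly as long step.* Run the search with $N=\Delta(M_1)$. The cuts will retain $0$, so $L$ is always a linear subspace. At a question $q$, choose a short nonzero integer $g\in L$ of which $q$ is a nonnegative multiple, and compute $\tau(g)$. Choose $c$ as follows.

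- If $t_0\le\bar t$, take $c=-\nabla\phi(u+\tau(g)g)$.
- If $t_0>\bar t$, take for $c$ the vector $a$ of Lemma 5(ii).

In both cases $c'g\le0$, so $c'q\le0$. Stop if $c$ vanishes on $L$; otherwise cut with $c$.

Let $\bar\tau$ be the largest $\tau(g)$ encountered. By Lemmas 4 and 5 there is a short integer $\Gamma$, fixed in advance, that bounds every $\|g\|$ and the common denominator of every $a$. When $\rho>0$,

$$\bar\tau\ge\lambda/(2nM\Gamma). \tag{5.4}$$

For suppose not. In the first case (5.3) gives $c'g^*>0$. In the second, the feasibility of $u+\lambda g^*$ gives $a'g^*\ge-\bar t/\lambda>-1/\Gamma$, and hence $c'g^*\ge0>c'g$. By induction, $g^*$ stays in $L$ and $c$ never vanishes on $L$. The search then reduces $L$ to one point, although $L$ contains both $0$ and $g^*$. This proves (5.4).

Consequently $\rho\le K_0\bar\tau$ with $K_0=2n^2M\Gamma\Delta(M_1)$, and this also holds when $\rho=0$. By Lemma 2 and (4.2), $\|x_\varepsilon-x^*\|\le\kappa_1\varepsilon$ with $\kappa_1=nM_1\kappa(M_1)$. Set

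$$r=K_0\bar\tau+\kappa_1\varepsilon .$$

Then $r\ge\|u-x^*\|$. Also $\varepsilon\le\|u-x^*\|$ and $\rho\le(1+\kappa_1)\|u-x^*\|$. By (5.2) one may take $K_1=nM_1K_0(1+\kappa_1)+\kappa_1$. ∎

**Lemma 7.** Given $u$, a positive $r\ge\|u-x^*\|$, and a short $\eta\in(0,1)$, one can find in polynomially many steps a short vector $\zeta$ with

$$\|u+r\zeta-x^*\|\le\eta r.$$

*Proof.* After a translation and change of scale, assume $u=0$ and $r=1$. Define

$$N_j=2^{nj}M_1,\qquad N=N_n,\qquad\beta=n\Delta(N),\qquad\theta=\theta(M_1),$$

$$K_2=2^{n+1}n^2\beta\theta+4n^2NM_1\beta\kappa(N)+1,\qquad\delta_j=\frac{\eta\,K_2^{\,j-n}}{4\beta}.$$

All these numbers are short. For $j=0,\dots,n$ we construct a short system $Hx=d$ of $j$ independent equations, with rows in $Z(N_j)$, such that

$$\|Hx^*-d\|\le\delta_j. \tag{5.5}$$

The system for $j=0$ is empty. Let $L$ be the flat defined by the current system, parametrized by (2.1). By Cramer's rule, $\|B\xi\|\le\beta\|\xi\|$, and the point of $L$ with $\xi=x^*_J$ is within $\beta\delta_j$ of $x^*$. For $j=n$ this point is the required $\zeta$.

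Now let $j<n$. Write $k=n-j$, $\delta=\delta_j$ and $\varepsilon=4\beta\delta\le1$, and put

$$Q=P_\varepsilon\cap[-2,2]^n.$$

Every point of $L$ with $\|\xi-x^*_J\|\le3\delta$ lies in $Q$. Points of $L$ will be identified with their coordinates $\xi$.

*A level set of controlled thickness.* Call $\xi$ admissible if its $2k$ neighbors $\xi\pm\delta e_i$ lie in $Q$. Let $\Phi(\xi)$ be the largest value of $\phi$ at these neighbors. Run (A) with $R=2$ and $\sigma=\delta^k$, answering as follows.

- If $q$ is not admissible, use the normal of an inequality of $Q$ violated by a neighbor. The cut retains every admissible point.
- If $q$ is admissible, use the negative gradient at a neighbor of largest value. The cut retains every $\xi$ with $\Phi(\xi)\le\Phi(q)$.

Both vectors are nonzero in the coordinates $\xi$. For the first this holds because $Q\cap L\ne\emptyset$. For the second it holds because a neighbor of largest value cannot be the unique minimizer of $\phi$ on $L$.

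The admissible set contains a cube of radius $2\delta$, so some question is admissible. Let $\tau$ be the least value of $\Phi$ at an admissible question, and put

$$D=\{x\in Q\cap L:\phi(x)\le\tau\}.$$

Then $D$ contains the neighbors of that question, and hence a Euclidean $\xi$-ball of radius $\delta/k$. On the other hand, $D$ contains no $\xi$-cube of radius $2\delta$. If it did, the concentric cube of radius $\delta$ would survive all the cuts, contrary to the volume bound. Thus $D$ contains no ball in $L$ of radius $2\beta\delta$. By Lemma 3, it has width at most $2\beta\theta\delta$ along some $a\in Z(M_1)$ outside the row space of $H$.

*A new equation.* Lemma 5(i), together with values and gradients of $\phi$, gives a separation oracle for $D$. Apply (B) in the coordinates $\xi$, obtaining $e$ and $V$. With $\omega=2n^2\beta\theta\delta$ we then have $a'BVB'a\le\omega^2$. Consider on $\mathbb Z^n$ the form

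$$F(h)=\frac{h'h}{nN_j^2}+\frac{h'BVB'h}{\omega^2}.$$

The rows of $H$, together with $a$, are $j+1$ independent vectors with $F\le2$. By (C) one finds $j+1$ independent integer vectors with $F\le2^n$. Choose one of them, $h$, outside the row space of $H$. Then $\|h\|\le N_{j+1}$, and on $D$ the function $h'x$ differs from $h'(x^L+Be)$ by at most $2^n\omega$.

The minimizer $x^\circ$ of $\phi$ on $Q\cap L$ belongs to $D$. The point $x^*$ solves the same problem with $\varepsilon$ replaced by $0$ and $d$ by $Hx^*$. Lemma 2 therefore gives

$$\|x^\circ-x^*\|\le\kappa(N)\,nM_1\varepsilon .$$

Let $d_{j+1}$ be $h'(x^L+Be)$ rounded to a multiple of $\delta$. Then

$$|h'x^*-d_{j+1}|\le2^n\omega+nN\kappa(N)\,nM_1\varepsilon+\delta=K_2\delta=\delta_{j+1}.$$

Appending the equation $h'x=d_{j+1}$ establishes (5.5) for $j+1$. ∎

## 6. A Reduction Theorem for Convex Programs.

**Theorem.** (i) Let $\phi:\mathbb R^n\to\mathbb R$ be differentiable, strictly convex and of order $M$, with bounded level sets. Let $P$ be as in (4.1). A deterministic algorithm finds the exact solution of Problem I using a number of arithmetic operations, evaluations of $\phi$ and $\nabla\phi$, and calls to Problems LP and EQ that is polynomial in $n$ and $\log2M$. Every call to Problem LP has a short integer cost vector.

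(ii) Let

$$\phi(x)=p'x+\sum_{j=1}^{\nu}w_j(a_j'x)^2,\qquad a_j\in Z(M),$$

with arbitrary real $p$ and $w_j\ge0$. Let $P_1,\dots,P_\ell$ be polyhedra as in (4.1), each given by a routine for Problem LP. A deterministic algorithm finds an exact minimizer of $\phi$ over $P_1\cap\dots\cap P_\ell$, or determines that the problem is infeasible or unbounded. It uses only arithmetic operations and calls to these routines with short integer cost vectors, and their number is polynomial in $n,\nu,\ell$ and $\log2M$. (Here "short" refers to the same four parameters.) If the data and the answers of the routines are rational, all numbers computed have length polynomial in the length of the data and of the longest answer.

*Proof.* (i) Let $T$ consist of $0$ and the rows of $A$ tight at $x^*$. Run the search with $N=M$. Each question will lead either to $x^*$ or to a cut satisfied by all of $T$.

Suppose then that $T\subseteq L$. The flat $L$ is a linear subspace, namely the range of $B$. By (5.1), $\nabla\phi(x^*)\in L$. Therefore

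$$x^*\text{ minimizes $\phi$ subject to }B'x=B'x^*. \tag{6.1}$$

At the question $(L,q,\delta)$, solve Problem LP for $q$. If it returns $d$, then $d't\ge0>d'q$ for all $t\in T$. Cut with $d$.

Otherwise it returns a minimizer $y$. Use Problem EQ to find the minimizer $u$ of $\phi$ subject to $B'x=B'y$, and compute $r$ by Lemma 6. If $r=0$, output $u=x^*$.

If $r>0$, consider the unknown vector

$$c^*=B'(y-x^*)=B'(u-x^*).$$

For $t\in T$ we have $t'(y-x^*)\ge0$, since $y\in P$. We also have $q'(y-x^*)\le0$, since $y$ is optimal for $q$. Hence

$$c^{*\prime}(t_J-q_J)=(t-q)'(y-x^*)\ge0\qquad(t\in T). \tag{6.2}$$

It remains to approximate $c^*$ with small *relative* error.

Let $\gamma$ be a common denominator of $B$. Let $\Gamma$ be a short integer bounding $M$, $\gamma$ and the entries of $\gamma B$. By (6.1) and Lemma 2, applied to the rows of $\pm\gamma B'$,

$$\|u-x^*\|\le\Gamma\kappa(\Gamma)\|c^*\|.$$

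Thus $c^*\ne0$ and $r\le K_1\Gamma\kappa(\Gamma)\|c^*\|$. Put

$$\eta_0=\min\Big\{\frac12,\ \frac{\delta}{2n(M+\|q\|)}\Big\},\qquad \eta=\frac{\eta_0}{nK_1\Gamma^2\kappa(\Gamma)} .$$

Lemma 7 gives a point $\tilde x$ with $\|\tilde x-x^*\|\le\eta r$. The vector $c=B'(u-\tilde x)$ satisfies

$$\|c-c^*\|\le n\Gamma\eta r\le\eta_0\|c^*\|.$$

In particular $\|c\|\ge\|c^*\|/2>0$. By (6.2), for $t\in T$,

$$c'(t_J-q_J)\ge-n(M+\|q\|)\,\eta_0\|c^*\|\ge-\delta\|c\|.$$

So $c$ is an answer that retains $T$.

Each question costs polynomially many steps, and there are polynomially many questions. If $x^*$ has not been output when $L$ becomes a point, then $L=\{0\}$ and (5.1) gives $\nabla\phi(x^*)=0$. One call to Problem EQ with $W=\mathbb R^n$ then returns $x^*$.

(ii) For $\mu>0$ consider

$$\phi_\mu(x,x^1,\dots,x^\ell)=\phi(x)+\mu|x|^2+\frac{\chi^2}{\mu},\qquad \chi=\Big(\sum_i|x-x^i|^2\Big)^{1/2},$$

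over $\mathbb R^n\times P_1\times\dots\times P_\ell$. This is a positive definite quadratic, and it has order $M$ by example (a) of Section 3. Problem LP over the product splits into its factors, and Problem EQ is a system of linear equations. Thus part (i) applies, with a bound independent of $\mu$.

*The symbolic run.* Carry out the algorithm with $\mu$ as an indeterminate. Decide each comparison of rational functions by its outcome for all sufficiently small $\mu>0$. The routines for Problem LP receive only ordinary integer vectors. Every finite initial part of this computation agrees with a real run for all sufficiently small $\mu>0$. It therefore stops within the bound of part (i). Its output consists of rational functions $x(\mu)$ and $x^i(\mu)$ that minimize $\phi_\mu$ for all small $\mu>0$.

*The size of the numbers.* Only short numbers pass from one question of the outer search to the next. Within a question, $u$ comes from one linear system. It can be found by Cramer's rule, the determinants being computed by interpolation in $\mu$ and Gaussian elimination.

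The other quantities that need not be short are the distances, the step lengths, the number $r$, the points at which $\phi$ is examined, the values and gradients there, and the cuts before rounding. Each is obtained from the data, answers to Problem LP, short numbers and $u$ by a formula of bounded depth. In such a formula a sum has polynomially many terms and a product or quotient has two. Hence all degrees in $\mu$ are polynomial, and so are the lengths of all coefficients in the rational case. Each symbolic operation costs polynomially many ordinary ones.

*The limit.* Suppose first that $x(\mu)$ and all $x^i(\mu)$ tend to one finite limit $\bar x$ as $\mu\downarrow0$. Then $\bar x$ lies in every $P_i$. For any feasible $z$ we have $\phi(x(\mu))\le\phi(z)+\mu|z|^2$, so $\bar x$ is optimal.

Conversely, suppose a minimizer $z$ exists. By the optimality conditions for polyhedral constraints, $\nabla\phi(z)=\sum_i v_i$, where $v_i'(x^i-z)\ge0$ for all $x^i\in P_i$. With $C^2=\sum_i|v_i|^2$, convexity gives

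$$\phi(x)\ge\phi(z)+\sum_iv_i'(x-x^i)\ge\phi(z)-C\chi .$$

The minimum of $\phi_\mu$ is at most $\phi(z)+\mu|z|^2$. Therefore

$$|x(\mu)|^2+\Big(\frac{\chi(\mu)}{\mu}-\frac C2\Big)^2\le|z|^2+\frac{C^2}4 .$$

So the output functions are bounded and $\chi(\mu)\to0$. Being rational, they have a common finite limit.

The existence and value of this limit are read from the lowest-order coefficients. If there is no common finite limit, there is no minimizer. A convex quadratic bounded below on a nonempty polyhedron attains its minimum, so the problem is then infeasible or unbounded. A second run with $\phi=0$ distinguishes the two cases. ∎

## 7. Remarks.

Part (ii) gives a strongly polynomial algorithm for every separable convex quadratic over each of the sets below. Submodular functions are given by value oracles, and their values may be arbitrary.

| Feasible set | Routine for Problem LP | $M$ |
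|---|---|---|
| Convex hull of a family of 0/1 vectors with polynomial-time linear optimization (matchings, $T$-joins, stable sets of a perfect graph) | The given algorithm | $n^n$ |
| Intersection of any number of polymatroids or base polyhedra | The greedy algorithm for each | 1 |
| Submodular flows: arc flows $x$ within bounds, with net inflow $y$ in a base polyhedron | Greedy for the product of the box and the base polyhedron; linear algebra for the equations linking $x$ and $y$ | 1 |
| Explicit system $Ax\ge b$, with $A$ integral and of length polynomial in its dimensions | Immediate, taking each row as one $P_i$ | Largest entry of $A$ |

In the first line, Cramer's rule gives the bound on $M$. A merely polynomial routine suffices there, because all cost vectors are short. Sets from different lines may be intersected. The last line recovers the conclusions of [2] and [8] on finding an optimal point, and with them the quadratic flow theorem of [6]. No earlier strongly polynomial algorithm for the first three lines in this generality is known to the writer.

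Part (i) shows that, within the class considered, inequality constraints cost only polynomially many linear and equality-constrained problems. No nondegeneracy or strict complementarity is required. Some nonlinear oracle is unavoidable, since minimizers are generally irrational. Even approximate solution in strongly polynomial time is impossible for general separable objectives in the algebraic model of Hochbaum [16]. Compared with Végh's framework, part (i) dispenses with the network structure and the error oracle. Unlike that framework, it uses function values and assumes strict convexity on all of $\mathbb R^n$.

The theorem supplies the variable $u=x^*$ of Problem II. As Dorn observed, the multipliers $v$ then solve the dual of one linear program, with cost vector $\nabla\phi(x^*)$.

Arbitrary real constraint coefficients are not covered. For a general dense Hessian the bound obtained from example (c) depends on the logarithm of its condition number. The degree of the polynomial is large, and no claim of practical efficiency is made.

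## 8. Example.

The example of [1] is to minimize $-\log x_1-\log x_2$ subject to

$$-x_1-x_2\ge-2,\qquad x_1\ge0,\qquad x_2\ge0 .$$

Continue $-\log$ outside $[\frac12,2]$ by its quadratic Taylor polynomials at the endpoints. The resulting objective satisfies the hypotheses of part (i) with $M=1$. It has the same minimizer $x^*=(1,1)'$, and $T=\{0,(-1,-1)'\}$.

Suppose that the routine for Problem LP returns vertices. While $L=\mathbb R^2$, the flat in Problem EQ is the single point $y$, which is never optimal. The exact cuts $y-x^*$ are $(-1,-1)'$, $(1,-1)'$ and $(-1,1)'$. The search must eventually lower the dimension of $L$, and the only line containing $T$ is $t_1=t_2$.

On this line, a positive multiple of $(1,1)'$ produces $y=0$ and a further cut. A negative multiple produces a vertex on the side $x_1+x_2=2$. Problem EQ on that line returns $u=(1,1)'$, and Lemma 6 returns $r=0$. The multipliers are $v=(1,0,0)'$, and Problems I and II both have the value $0$.
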